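# Learning a Latent Simplex from Subset Smoothing Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning a latent simplex assume that the perturbation matrix has small spectral norm. The simplex is already identified by a weaker property, Subset Smoothing: the perturbations of any $\delta n$ of the $n$ data points average to a vector of length at most $\varepsilon$. We ask whether this property alone suffices for efficient learning, and determine when it does.

For well-separated vertices of unit length, exhaustive search tolerates a constant $\varepsilon$. In polynomial time, the threshold is $\Theta(\sqrt{\delta\log(1/\delta)})$. Below it, we recover every vertex to error $O(\varepsilon)$, independently of the dimension and the number of vertices. A constant factor above it, even a coarse estimate of two orthogonal vertices would refute the randomized Exponential Time Hypothesis. Thus a standard worst-case assumption yields a tight gap between statistical and efficient estimation.

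## 1 Introduction

We study the recovery of a simplex $\mathcal K\subset\mathbb R^d$ from perturbed copies of points inside it. Bhattacharyya and Kannan [BK20] introduced this problem as a common form of topic modeling, mixed membership community detection and clustering. Bakshi, Bhattacharyya, Kannan, Woodruff and Zhou [BBK+21] solved it in input-sparsity time under a further condition on the singular values.

Both papers assume that the data $A$ and the latent points $P$ satisfy $\|A-P\|_2\le\sigma\sqrt n$. Their Subset Smoothing lemma [BBK+21, Lemma 4.1] deduces that any $\delta n$ perturbations have an average of length at most $\sigma/\sqrt\delta$. Hence the *smoothed polytope*, the convex hull of all averages of $\delta n$ data points, is close to $\mathcal K$. The spectral bound is then used a second time, to find directions in which to optimize over that polytope. We ask whether this second use can be avoided, so we take the conclusion of the lemma as our only bound on the noise.

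Write $A_j$ for the $j$-th column of $A$, and $A_S$ for the average of the columns in $S$.

**Definition 1.1 (Subset Smoothing Model).** Let $\mathcal K$ have vertices $M_1,\dots,M_k\in\mathbb R^d$, where $k\ge2$, and put $R=\max_\ell\|M_\ell\|$. Let $P_1,\dots,P_n\in\mathcal K$, let $\varepsilon>0$, and let $m=\delta n\le n/2$ be a positive integer. We observe $A\in\mathbb R^{d\times n}$ subject to three conditions.

1. **Well-Separateness.** Each $M_\ell$ is at distance at least $\alpha R>0$ from the span of the other vertices.
2. **Proximate Latent Points.** For each $\ell$, some set $S_\ell$ of $m$ indices has $\|P_j-M_\ell\|\le\varepsilon$ for all $j\in S_\ell$.
3. **Subset Smoothing.** Every set $S$ of $m$ indices has $\|A_S-P_S\|\le\varepsilon$.

The instances of [BK20] satisfy these conditions with $\varepsilon=4\sigma/\sqrt\delta$. Throughout, let
$$\rho=\sqrt{\delta\ln(1/\delta)}.$$

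**Theorem 1.2 (Learning from Subset Smoothing).** *There is an absolute constant $c>0$ such that the following holds whenever $\varepsilon\le c\rho\alpha^2R$. Given $A,\alpha,\delta,\varepsilon$, a randomized polynomial-time algorithm outputs sets $\mathcal R_1,\dots,\mathcal R_k$ that, with probability at least $1-2^{-n}$ and after reordering, satisfy $\|A_{\mathcal R_\ell}-M_\ell\|\le13\varepsilon/\alpha$ for all $\ell$.*

With unlimited time, the same conclusion holds for $\varepsilon\le c\alpha^2R$. Our main result is that efficient algorithms must lose the factor $\rho$, including its logarithm.

**Theorem 1.3 (Hardness above the Threshold).** *Assume the randomized Exponential Time Hypothesis (ETH), and fix $\delta$ with $1/\delta\ge4$ an integer. Consider instances with $k=2$, $\alpha=1$ and $\varepsilon\le4\rho R$. No algorithm that runs in time $\exp(o(\log^{6/5}N))$ on inputs of length $N$ finds both vertices to error $R/15$, with probability $2/3$, on all of them.*

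So the spectral assumption is not needed to identify the simplex, but for small $\delta$ it cannot be replaced by Subset Smoothing without a computational cost. The two theorems match in $\delta$. We do not claim an optimal dependence on $\alpha$, or input-sparsity running time.

Bhattacharyya, Kannan and Kumar [BKK24] learn a polytope from an approximate optimization oracle, which Subset Smoothing supplies. Without a spectral bound, their method needs $\varepsilon=O_\alpha(R/\sqrt d)$. Condition 3 is also a form of the *resilience* of Steinhardt, Charikar and Valiant [SCV18]. Hopkins and Li [HL19] showed that certifying resilience is hard under the Small-Set Expansion Hypothesis, and used a nonstandard variant of that hypothesis for hardness of estimation. Average-case evidence for related gaps comes from planted sparse vectors [MW21]. We know of no earlier hardness result, from a standard worst-case assumption, for estimation under a promise like Condition 3.

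## 2 Connection to Stochastic Models

Subset Smoothing holds for noise that has no useful spectral bound.

**Lemma 2.1 (Random and Adversarial Perturbations).** *Let $A-P=G+G'$, where $\sum_j\|G'_j\|\le tm$. Suppose the columns of $G$ are independent and $\mathbb E(\langle u,G_j\rangle-t)_+\le\delta t$ for all unit $u$ and all $j$. Then, for independent random signs $s_j$,*
$$\mathbb E\max_{|S|=m}\|A_S-P_S\|\le3t+\frac2m\,\mathbb E\Big\|\sum_js_jG_j\Big\|.$$

*Proof.* We have $\|G'_S\|\le t$ and $\langle u,G_S\rangle\le t+\frac1m\sum_j(\langle u,G_j\rangle-t)_+$. For each $u$, the last term has mean at most $t$. Symmetrization and the contraction principle [LT91] bound its expected maximal excess over its mean by the final term of the claim. ∎

For standard Gaussian noise and $n\ge d/\delta^2$, the bound is $O(\sqrt{\ln(1/\delta)})$. Theorem 1.2 then requires $\alpha^2R\ge C/\sqrt\delta$, the same dependence on $\delta$ as in [BK20]. Here, however, an adversary may also move one point a distance $\delta n$, which raises $\sigma$ to about $\delta\sqrt n$. The lemma covers infinite variance as well. If $\mathbb E|\langle u,G_j\rangle|^p\le1$ for some $p>1$ and all unit $u$, it applies with $t=\delta^{-1/p}$.

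## 3 Preliminaries

For $z\in\mathbb R^n$, let $\operatorname{top}(z)$ be the mean of the $m$ largest values $|z_j|$. Define the norm
$$\|E\|_\delta=\max_{\|u\|\le1}\operatorname{top}(E^Tu).$$
It is at most the largest column length of $E$, and
$$\max_{|S|=m}\|E_S\|\le\|E\|_\delta\le3\max_{|S|=m}\|E_S\|.\tag{1}$$
For the second inequality, let $z_+$ and $z_-$ be the means of the $m$ largest and $m$ smallest entries of $z$. A median $z_0$ lies between them, and $\operatorname{top}(z)\le(z_+-z_0)+(z_0-z_-)+|z_0|$.

Randomized ETH says that, for some $\beta>0$, no bounded-error algorithm decides 3SAT on $\nu$ variables in time $O(2^{\beta\nu})$. We use four standard results.

* **Sparsification [IPZ01].** Randomized ETH fails if, for every constant $C$, formulas with $C\nu$ clauses can be decided in randomized time $2^{o(\nu)}$.
* **Isolation [VV86].** Intersecting a nonempty subset of $\mathbb F_2^\nu$ with a suitable random system of $O(\nu)$ affine equations leaves exactly one element with probability $\Omega(1/\nu)$.
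* **Linearity testing [BLR93].** Let $g$ be a map between finite abelian groups. If $g(v+v')\ne g(v)+g(v')$ for a fraction $\beta<1/6$ of pairs, then $g$ differs from a homomorphism on at most a $2\beta$ fraction of inputs.
* **Schwartz–Zippel.** A nonzero polynomial of degree at most $3$ over $\mathbb F_q$ vanishes on at most a $3/q$ fraction of inputs.

In a vector space over $\mathbb F_q$, a *point* is a one-dimensional subspace and a *line* is a two-dimensional subspace.

**Lemma 3.1 (Subspace Sampling).** *Fix $j\ge2$. Averaging a mean-zero function on points over the points of each $j$-dimensional subspace divides its second moment by at least $q+1$. So does averaging a mean-zero function on $j$-dimensional subspaces over the subspaces through each point.*

*Proof.* A random subspace has at least $q+1$ points. Two distinct random points of it form a uniform distinct pair, so their values have nonpositive covariance. The second operator is the adjoint of the first. ∎

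## 4 Technical Overview

**The algorithm.** We replace each data point by a point of the smoothed polytope, keeping the differences small in $\|\cdot\|_\delta$. This self-expression step follows the program of [SCV18], with $\|\cdot\|_\delta$ in place of the spectral norm. It reduces learning to approximating $\|\cdot\|_\delta$.

Gaussian rounding of a semidefinite relaxation, in the style of Nesterov [Nes98], loses $\delta^{-1/2}$. We gain a further $\sqrt{\ln(1/\delta)}$ by capping the eigenvalues of the solution and searching its few large directions exhaustively. The loner test of Arora, Ge, Kannan and Moitra [AGKM12] then gives rough vertices. One round of subset smoothing, as in [BK20], sharpens them.

> **Algorithm 1: Learning a Latent Simplex from Subset Smoothing**
>
> **Input:** $A,\alpha,\delta,\varepsilon$. Set $\eta=C_1\varepsilon/\rho$, with $C_1$ from Lemma 5.2, and $r=\eta/\alpha$.
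>
> 1. Compute the points $p_1,\dots,p_n$ of Lemma 5.2.
> 2. Call $p_j$ *exposed* if its distance to $\operatorname{conv}\{p_i:\|p_i-p_j\|>24r\}$ exceeds $4\eta$.
> 3. Choose a maximal set $\{\widehat M_\ell\}$ of exposed points with pairwise distances above $66r$.
> 4. Let $u_\ell$ be the unit vector pointing to $\widehat M_\ell$ from the nearest point of the convex hull of the others. Let $\mathcal R_\ell$ index the $m$ largest values of $\langle u_\ell,A_j\rangle$.
>
> **Output:** the sets $\mathcal R_\ell$.

**The reduction.** A hard instance must satisfy the promise in every direction orthogonal to the hidden segment. An ordinary gap reduction does not ensure this, because it leaves near-solutions of a satisfiable instance uncontrolled. We proceed in three steps.

First, we encode a unique solution as a linear map that can be checked on random five-dimensional subspaces. Splitting the variables into vector blocks follows [GLR+24], and the checks are Freivalds-type identities. We show that false local answers cannot agree with each other, adapting agreement arguments from [IKW12, BDL17]. The encoding has subexponential size, as in the ETH-hardness of the $2\to4$ norm [BBH+12].

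Second, in characteristic two, the product of two affine functions of $y$ is $\mathbb F_2$-affine, because squaring is additive. This is an instance of the lifting phenomenon of [GKS13]; see [Gol23] for related subspaces of low-rank matrices. It gives many nearly pairwise independent queries on which the true solution has a single Fourier coefficient, while every orthogonal direction has only small ones. Multiplying the coefficients by sparse random signs makes the first sum sparse and the others nearly Gaussian. This use of random linear forms follows [GRSW12].

Third, a direction may concentrate on rarely asked queries, producing heavy tails. This matters only when its sparsity is comparable to the reciprocal of the number of queries. We therefore draw that number at random from many widely separated values.

## 5 Full Analysis

In this section we prove Theorem 1.2.

**Lemma 5.1 (Approximating the Smoothing Norm).** *Given $E$, a randomized polynomial-time algorithm finds a unit vector $u$ with $\operatorname{top}(E^Tu)\ge c_0\rho\|E\|_\delta$, with exponentially small failure probability. Here $c_0>0$ is absolute.*

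*Proof.* Put $h=\lceil\ln(1/\delta)\rceil$ and
$$\Psi(Y)=\frac1m\max\Big\{\sum_j\sqrt{w_j\,E_j^TYE_j}\;:\;w\in[0,1]^n,\ \sum_jw_j\le m\Big\}.$$
The objective is jointly concave in $(w,Y)$, and $\Psi(vv^T)\ge\operatorname{top}(E^Tv)$. Compute $Y$ maximizing $\Psi$, to within a factor $1+\frac1{2h}$, subject to $\operatorname{tr}Y\le1$ and $0\preceq Y\preceq I/h$. Let $F$ be the span of its eigenvectors with eigenvalue above $\frac1{2h}$, so $\dim F<2h$.

The candidates are a $\frac12$-net of the unit sphere of $F$, of size $2^{O(h)}=\operatorname{poly}(n)$, and polynomially many normalized samples $g\sim\mathcal N(0,Y)$. Let $V$ be the best value of $\operatorname{top}(E^Tu)$ among them.

For a unit vector $v\perp F$, the matrix $(1-\frac1{2h})Y+\frac1{2h}vv^T$ is feasible. Concavity and near-optimality give $\Psi(vv^T)\le2\Psi(Y)$. Unit vectors in $F$ have value at most $2V$. Hence
$$\|E\|_\delta\le2V+2\Psi(Y).\tag{2}$$

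Order the numbers $s_j=(E_j^TYE_j)^{1/2}$ decreasingly, and let $\bar s$ be the mean of the first $m$. The variable $\frac1m\sum_{j\le m}|\langle g,E_j\rangle|$ has mean $\sqrt{2/\pi}\,\bar s$ and second moment at most $\bar s^2$. By Paley–Zygmund, it is at least half its mean with probability at least $0.15$. Since $\Pr[\|g\|>4]\le1/16$, repeated sampling gives $\bar s=O(V)$.

Next let $j_0=\lceil\sqrt\delta\,n\rceil$. We claim $s_{j_0}=O(V/\sqrt h)$. For $\delta\ge1/100$, this follows from $s_{j_0}\le\bar s$. Otherwise, choose $t=\Theta(\sqrt h)$ with $\Pr[|\mathcal N(0,1)|\ge t]=4\sqrt\delta$. The fraction of $j\le j_0$ with $|\langle g,E_j\rangle|\ge ts_{j_0}$ has mean at least $4\sqrt\delta$. With probability at least $3\sqrt\delta$, that fraction is at least $\sqrt\delta$, which gives at least $m$ such indices. Gaussian concentration gives $\Pr[\|g\|>2]\le e^{-h/2}\le\sqrt\delta$. So each sample has value at least $ts_{j_0}/2$ with probability at least $2\sqrt\delta$, proving the claim.

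By Cauchy–Schwarz,
$$\Psi(Y)\le\bar s+\Big(\frac1m\sum_{j>m}s_j^2\Big)^{1/2}\le\bar s+\Big(\frac{2\bar s^2}{\sqrt\delta}+\frac{s_{j_0}^2}{\delta}\Big)^{1/2}=O(V/\rho).$$
Substituting into (2) completes the proof. ∎

**Lemma 5.2 (Denoising).** *There is an absolute constant $C_1$ such that, with $\eta=C_1\varepsilon/\rho$, we can compute in randomized polynomial time points $p_1,\dots,p_n$ within $\eta$ of $\mathcal K$ whose average over each $S_\ell$ is within $\eta$ of $M_\ell$.*

*Proof.* Let $\mathcal W$ be the polytope of $n\times n$ matrices with entries in $[0,1/m]$ and column sums $1$. Each column of $W\in\mathcal W$ is a convex combination of vectors $\mathbf 1_S/m$ with $|S|=m$. Thus every column of $AW$ is within $\varepsilon$ of $\mathcal K$.

Write $P_j=\sum_\ell w_{\ell j}M_\ell$, and let $W^*$ have columns $\sum_\ell w_{\ell j}\mathbf 1_{S_\ell}/m$. Since $\|A_{S_\ell}-M_\ell\|\le2\varepsilon$, the columns of $P-AW^*$ have length at most $2\varepsilon$. By (1), $\|A-AW^*\|_\delta\le5\varepsilon$.

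Run the ellipsoid method, in the affine hull of $\mathcal W$, on the set $\{W\in\mathcal W:\|A-AW\|_\delta\le6\varepsilon\}$. At a center $W\in\mathcal W$, apply Lemma 5.1 to $A-AW$. If the value found exceeds $6\varepsilon$, then $u$, its top $m$ indices and their signs give a violated linear inequality. Otherwise, stop. The target set contains a copy of $\mathcal W$ scaled about $W^*$ by $\min\{1,\varepsilon/(2\max_j\|A_j\|)\}$, so we stop after polynomially many steps.

On stopping, $\|A-AW\|_\delta\le6\varepsilon/(c_0\rho)$. The columns of $AW$ satisfy the lemma for any $\eta\ge2\varepsilon+6\varepsilon/(c_0\rho)$. ∎

For $x\in\mathcal K$, let $\omega_\ell(x)$ be its total weight on vertices other than $M_\ell$. This is an affine function, and Well-Separateness gives
$$\|x-M_\ell\|\le2R\,\omega_\ell(x),\qquad\|x-x'\|\ge\alpha R\,|\omega_\ell(x)-\omega_\ell(x')|.\tag{3}$$

**Lemma 5.3 (Exposed Points).** *Every exposed point is within $33r$ of a vertex, and every vertex is within $5r$ of an exposed point.*

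*Proof.* Choose $\bar p_j\in\mathcal K$ within $\eta\le r$ of $p_j$. By (3), the mean of $\omega_\ell(\bar p_j)$ over $S_\ell$ is at most $2r/R$. By Markov's inequality, at least half of the points $p_j$ with $j\in S_\ell$ lie within $9r$ of $M_\ell$.

Suppose $p_j$ is farther than $33r$ from every vertex. The hull in Step 2 then contains all these halves. Let $\Delta$ be the largest distance from a vertex to that hull. Every $p_i$ is within $\Delta+\eta$ of the hull, so averaging over each $S_\ell$ gives $\Delta\le\eta+(\Delta+\eta)/2$. Hence $\Delta\le3\eta$, and $p_j$ is not exposed.

Now take $j\in S_\ell$ with $\omega_\ell(\bar p_j)\le2r/R$, so that $\|p_j-M_\ell\|\le5r$. If $\|p_i-p_j\|>24r$, then $\|\bar p_i-M_\ell\|>18r$, so $\omega_\ell(\bar p_i)>9r/R$. By (3), the hull of these $\bar p_i$ is at distance at least $7\eta$ from $\bar p_j$. The distance in Step 2 is therefore at least $5\eta$. ∎

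*Proof of Theorem 1.2.* Choose $c$ so that $\alpha R\ge264r$. Distinct vertices are at least $\alpha R$ apart. By Lemma 5.3, Step 3 returns exactly one $\widehat M_\ell$ within $33r$ of each $M_\ell$. Each is at distance at least $\alpha R-66r$ from the hull of the others. Thus, for $\ell'\ne\ell$,
$$\langle u_\ell,M_\ell-M_{\ell'}\rangle\ge\alpha R-132r\ge\alpha R/2.$$
By the choice of $\mathcal R_\ell$,
$$\langle u_\ell,P_{\mathcal R_\ell}\rangle\ge\langle u_\ell,A_{S_\ell}\rangle-\varepsilon\ge\langle u_\ell,M_\ell\rangle-3\varepsilon.$$
So $\omega_\ell(P_{\mathcal R_\ell})\le6\varepsilon/(\alpha R)$, and (3) gives $\|A_{\mathcal R_\ell}-M_\ell\|\le\varepsilon+12\varepsilon/\alpha$. ∎

If Lemma 5.1 is replaced by exhaustive search over sets and signs, we may take $\eta=8\varepsilon$. This proves the claim about unlimited time.

## 6 Connection to Satisfiability

In this section we prove Theorem 1.3. Let $\mathbb F=\mathbb F_q$, where $q$ is a large power of two depending only on $\delta$. The notation $o(1)$ refers to $q\to\infty$ with the other numerical parameters of each lemma fixed. It is uniform over the input system, its size, and all functions and assignments considered.

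### 6.1 Solutions as linear maps

**Lemma 6.1 (Linear Encoding).** *From at most $\nu$ quadratic equations in $\nu$ variables over $\mathbb F_2$, we can compute $D,D'=O(\nu^{5/6})$, with $D\ge10$, and a list of identities*
$$\Phi(v,v',v'',Xv,Xv',Xv'')=0,\qquad\deg\Phi\le3.$$
*The $\mathbb F$-linear maps $X:\mathbb F^D\to\mathbb F^{D'}$ that satisfy them for all $v,v',v''$ correspond bijectively to solutions. The solution can be read from $X$.*

*Proof.* Add a variable $x_0$ with the equations $x_0^2=1$ and $x_i^2=x_0x_i$, and multiply all linear terms by $x_0$. Each equation now sets a quadratic form equal to a constant. The solutions over $\mathbb F$ are the original Boolean solutions.

Let $\kappa=\lceil\nu^{1/6}\rceil$. After padding with variables forced to zero, split the variables into blocks $\mathbf x_1,\dots,\mathbf x_\kappa\in\mathbb F^s$, where $10\le s=O(\nu^{5/6})$. Group the equations into $2\kappa$ blocks of size $s$, padding with trivial ones:
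$$\sum_{i,j}\beta_{lij}(\mathbf x_i,\mathbf x_j)=t_l\qquad(l\le2\kappa).$$
Here each $\beta_{lij}:\mathbb F^s\times\mathbb F^s\to\mathbb F^s$ is bilinear. Let $\mathcal B$ consist of these maps and the coordinatewise product.

Write $v=(a,z)\in\mathbb F^s\times\mathbb F^\kappa$, and similarly for $v',v''$. The value $Xv$ consists of a vector $u(v)\in\mathbb F^s$ and scalars $w_{\beta,i,j}(v)$ for $\beta\in\mathcal B$ and $i,j\le\kappa$. Thus $D=s+\kappa$ and $D'=s+O(\kappa^5)$. The identities are
$$\sum_{i,j}z'_iz''_j\,w_{\beta,i,j}(v)=a\cdot\beta(u(v'),u(v''))\qquad(\beta\in\mathcal B),\tag{4}$$
$$\sum_{i,j}w_{\beta_{lij},i,j}(v)=a\cdot t_l\qquad(l\le2\kappa).\tag{5}$$
A solution satisfies them through $u(v)=\sum_iz_i\mathbf x_i$ and $w_{\beta,i,j}(v)=a\cdot\beta(\mathbf x_i,\mathbf x_j)$.

Conversely, apply (4) to the coordinatewise product with $v'=v''=(a',0)$. It shows $u(a',0)=0$, so $u(v)=\sum_iz_i\mathbf x_i$ for some blocks $\mathbf x_i$. Taking coordinate vectors for $z',z''$ in (4) forces the formula for $w$. Then (5) says that the blocks solve the system. ∎

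From now on, assume there is at most one solution, and call its map $X^*$. The letter $U$ denotes a five-dimensional subspace of $\mathbb F^D$, and $I$ denotes a point. A *label* of $U$ is a linear map $\tau:U\to\mathbb F^{D'}$ satisfying the identities for all $v,v',v''\in U$. The label $X^*|_U$ is *true*, and all others are *false*.

**Lemma 6.2 (False Labels Disagree).** *Assign false labels $\tau_U$ to some of the subspaces $U$, and a linear map $\pi_I:I\to\mathbb F^{D'}$ to every point. For a random pair $I\subset U$, the probability that $\tau_U$ is defined and $\tau_U|_I=\pi_I$ is $o(1)$.*

*Proof.* Suppose the probability is at least a fixed $\beta>0$, and let $q$ be large. Call $U$ *rich* if $\tau_U$ agrees with $\pi$ on at least a $\beta/2$ fraction of its points.

*Short lists.* For a line $J$, let $L(J)$ be the set of linear maps on $J$ that agree with $\pi$ on at least a $\beta/4$ fraction of its points. Distinct maps on a line agree on at most one point, so inclusion–exclusion gives $|L(J)|\le\lceil8/\beta\rceil$. Consequently, two members of $L(J)$ coincide on only an $o(1)$ fraction of the points of $J$. For rich $U$, Lemma 3.1 and Chebyshev's inequality show that $\tau_U|_J\in L(J)$ for all but an $o(1)$ fraction of lines $J\subset U$.

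*A global function.* For $v\notin I$, suppose exactly one member of $L(I+\langle v\rangle)$ restricts to $\pi_I$. Let $g_I(v)$ be its value at $v$. In all other cases, set $g_I(v)=0$. Then $g_I(\lambda v)=\lambda g_I(v)$ for all $\lambda\in\mathbb F$.

Let $\mathcal U_I$ be the set of rich $U\supset I$ with $\tau_U|_I=\pi_I$. For random $I\subset U$ and $v\in U$, we have
$$\Pr[U\in\mathcal U_I]\ge\beta/2,\qquad\Pr[U\in\mathcal U_I,\ g_I(v)\ne\tau_U(v)]=o(1),$$
where the second bound comes from the short lists. Fix $I$ such that $\mathcal U_I$ has density at least $\beta/4$ among subspaces containing $I$, and $g=g_I$ satisfies
$$\Pr_{U\in\mathcal U_I,\ v\in U}[g(v)\ne\tau_U(v)]=o(1).\tag{6}$$

*Linearity.* Take four independent uniform vectors from a uniform $U\supset I$. They are linearly independent modulo $I$ with probability $1-O(1/q)$. By symmetry, their joint law is within total variation distance $O(1/q)$ of uniform on $(\mathbb F^D)^4$.

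It follows that the density in $U^2$ of any fixed set of pairs differs from its global density by $O(1/q)$ in mean square. So two independent vectors from a uniform $U\in\mathcal U_I$ are also $o(1)$-close to uniform. By (6), $g(v+v')=g(v)+g(v')$ for all but an $o(1)$ fraction of all pairs.

Thus $g$ is $o(1)$-close to an additive map $X$. For $\lambda\ne0$, it is equally close to $v\mapsto\lambda^{-1}X(\lambda v)$. Distinct additive maps differ on at least half their inputs, so $X$ is $\mathbb F$-linear. By (6), $\tau_U=X|_U$ for all but an $o(1)$ fraction of $\mathcal U_I$.

Therefore $X$ satisfies the identities on at least a $\beta/4-o(1)$ fraction of all triples. By Schwartz–Zippel, it satisfies them everywhere. So $X=X^*$, although the labels $\tau_U$ are false. This is a contradiction. ∎

### 6.2 Random pencils

Our Euclidean space has one coordinate $f_U(\tau)$ for each $U$ and each label $\tau$ of $U$. Its inner product is
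$$\langle f,f'\rangle=\mathbb E_U\sum_\tau f_U(\tau)f'_U(\tau),$$
a constant multiple of the standard one. Let $\mu$ be the indicator of the true labels. It is a unit vector if a solution exists, and zero otherwise.

For a character $\chi$ of the additive group $\operatorname{Hom}(U,\mathbb F^{D'})$, put $f(U,\chi)=\sum_\tau f_U(\tau)\chi(\tau)$. Parseval's identity gives $\mathbb E_\chi f(U,\chi)^2=\|f_U\|^2$.

Let $\psi(x)=(-1)^{\operatorname{Tr}x}$, and let $K\in[4,q]$ be a power of two. A *pencil of size $K$* is obtained by choosing uniformly:

* an $\mathbb F_2$-subspace $H\subset\mathbb F$ of size $K$;
* nine linearly independent vectors $v_0,v_1,\dots,v_4,v'_1,\dots,v'_4\in\mathbb F^D$;
* vectors $b_j,b'_j\in\mathbb F^{D'}$ for $1\le j\le4$, and an $\mathbb F_2$-affine map $b_0:H\to\mathbb F^{D'}$.

For $y\in H$, define
$$U_y=\operatorname{span}(v_0,\,v_1+yv'_1,\dots,v_4+yv'_4),$$
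$$\chi_y(\tau)=\psi\Big(\tau(v_0)\cdot b_0(y)+\sum_{j=1}^4\tau(v_j+yv'_j)\cdot(b_j+yb'_j)\Big).$$
Pencils have three properties.

**(P1)** Each $U_y$ is uniform. Given the nine vectors, the characters $\chi_y$ are uniform and pairwise independent.

**(P2)** For $y\ne y'$, the triple $(\langle v_0\rangle,U_y,U_{y'})$ is $O(1/q)$-close to a uniform point with two independent uniform subspaces through it. Indeed, it has that law conditioned on the subspaces meeting only in the point. By Lemma 3.1, $\mathbb E\,\phi(U_y)\phi(U_{y'})=(\mathbb E\phi)^2+o(1)$ for bounded $\phi$.

**(P3)** The function $y\mapsto\chi_y(X^*|_{U_y})$ is a character of $H$, up to sign. This is because the sum over $j$ is a quadratic polynomial in $y$, and $y\mapsto y^2$ is additive.

For each character $\zeta$ of $H$, let
$$c_\zeta(f)=\mathbb E_{y\in H}\,\zeta(y)f(U_y,\chi_y).$$
Then $\|c(f)\|_2^2=\mathbb E_yf(U_y,\chi_y)^2$, whose expectation is $\|f\|^2$. If a solution exists, (P3) shows that $c(\mu)$ is a signed coordinate vector.

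**Lemma 6.3 (Other Directions Are Flat).** *If $f\perp\mu$ and $\|f\|\le1$, then $\mathbb E\|c(f)\|_\infty\le8K^{-1/8}+o(1)$.*

*Proof.* Let $\Lambda=K^{1/8}$. The part of $f$ on subspaces with $\|f_U\|>\Lambda$ contributes at most $\mathbb E_U\big[\|f_U\|\mathbf 1(\|f_U\|>\Lambda)\big]\le1/\Lambda$. Split the rest into its true-label and false-label parts, and let $g$ be either part.

Write $w(y)=g(U_y,\chi_y)$ and $c=c(g)$. Then
$$\sum_\zeta c_\zeta^4=K^{-3}\sum_{y_1+y_2+y_3+y_4=0}\ \prod_iw(y_i).$$
Let $Z$ be this quantity with the terms $y_1=y_2=y_3=y_4$ removed. Those terms total at most $\|c\|_2^4/K\le\sum_\zeta c_\zeta^4$. Hence $Z\ge0$ and $\|c\|_\infty\le Z^{1/4}+K^{-1/4}\|c\|_2$.

Each remaining quadruple consists of two equal pairs or of four distinct elements. There are at most $3K^2$ of the first kind, and each product has expectation at most $\Lambda^4$ by (P1). Let $Q$ be the expectation of $\prod_iw(y_i)$ over the pencil and a random quadruple of the second kind. Jensen's inequality gives
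$$\mathbb E\|c\|_\infty\le|Q|^{1/4}+3\Lambda K^{-1/4}.\tag{7}$$

*The true part.* Let $\phi(U)=g_U(X^*|_U)$. Then $|\phi|\le\Lambda$, and $|\mathbb E\phi|\le1/\Lambda$ because $f\perp\mu$. By (P3), $Q=\mathbb E\prod_i\phi(U_{y_i})$.

Extend $U_y$ to all $y\in\mathbb F\cup\{\infty\}$, with $U_\infty=\operatorname{span}(v_0,v'_1,\dots,v'_4)$. Applying one invertible $2\times2$ matrix to all pairs $(v_j,v'_j)$ preserves their law. So, for distinct $y_i$, the expectation of the product depends only on their cross-ratio.

For a quadruple with sum zero, the cross-ratio is $\big((y_1+y_3)/(y_2+y_3)\big)^2$. Since $H$ is random, this is uniform on $\mathbb F\setminus\{0,1\}$, as it is for four random distinct elements of $\mathbb F\cup\{\infty\}$. Thus $Q=\mathbb E\bar\phi^4+o(1)$, where $\bar\phi$ is the mean of $\phi$ over all $q+1$ subspaces $U_y$. By (P2), $\bar\phi$ has variance $o(1)$. We conclude that $|Q|\le\Lambda^{-4}+o(1)$.

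*The false part.* Grouping labels by the value $e=\tau(v_0)$, write
$$w(y)=\sum_eG_y(e)\,\psi(e\cdot b_0(y)),$$
where $G_y$ does not depend on $b_0$. The values $b_0(y_1),b_0(y_2),b_0(y_3)$ are independent and sum to $b_0(y_4)$. Therefore
$$\Big|\mathbb E_{b_0}\prod_iw(y_i)\Big|=\Big|\sum_e\prod_iG_{y_i}(e)\Big|\le\frac12\sum_e\big(G_{y_1}(e)^2G_{y_2}(e)^2+G_{y_3}(e)^2G_{y_4}(e)^2\big).$$
Over the choice of the $b_j,b'_j$, the variables $G_y(e)$ for distinct $y$ are pairwise independent, and
$$\mathbb E\,G_y(e)^2=\sum_{\tau(v_0)=e}g_{U_y}(\tau)^2.$$

Now give each $U$, independently, the false label $\tau$ with probability $g_U(\tau)^2/\Lambda^2$, and no label with the remaining probability. By (P2), up to $o(1)$, $|Q|/\Lambda^4$ is at most the probability that the labels of two random subspaces through a random point agree there. Define $\pi_I$ by restricting the label of a random subspace through $I$, using zero if it has none. Lemma 6.2 applies to every outcome, so $|Q|=o(1)$.

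Adding the three contributions gives $2/\Lambda+6\Lambda K^{-1/4}+o(1)=8K^{-1/8}+o(1)$. ∎

**Lemma 6.4 (Randomizing the Size).** *Let $1/\gamma\ge2$ be a power of two. Choose $i$ uniformly from $\{1,\dots,1/\gamma\}$, and take a pencil of size $K=\gamma^{-2i}$. Then every $f$ with $\|f\|\le1$ satisfies*
$$\mathbb E\,(\|c(f)\|_2-1)_+\le3\sqrt\gamma+o(1).$$

*Proof.* Split $\|c(f)\|_2^2=\mathbb E_yf(U_y,\chi_y)^2$ as $T_1+T_2+T_3$, according to whether $f(U_y,\chi_y)^2$ lies in $[0,\gamma K]$, in $(\gamma K,K/\gamma]$, or above $K/\gamma$.

By (P1) and (P2), for each $K$ the variable $T_1$ has mean at most $1$ and variance at most $\gamma+o(1)$. So $\mathbb E(\sqrt{T_1}-1)_+\le\sqrt\gamma+o(1)$.

The middle intervals for different $i$ are disjoint, so $\mathbb ET_2\le\gamma$ and $\mathbb E\sqrt{T_2}\le\sqrt\gamma$.

Finally, Markov's inequality and a union bound give $\Pr[T_3>0]\le\gamma$. Since $\mathbb ET_3\le1$, Cauchy–Schwarz gives $\mathbb E\sqrt{T_3}\le\sqrt\gamma$. ∎

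### 6.3 The data matrix

Draw a pencil as in Lemma 6.4. Draw independent variables $\xi_\zeta$ that equal $1$ and $-1$ with probability $\delta$ each, and $0$ otherwise. Define the random vector $\mathbf a$ by
$$\langle f,\mathbf a\rangle=\sum_\zeta\xi_\zeta\,c_\zeta(f)\qquad\text{for all }f.$$
If a solution exists, $\langle\mu,\mathbf a\rangle$ has the same law as $\xi_\zeta$.

**Lemma 6.5 (Subset Smoothing Holds).** *For suitable $\gamma$ and $q$ depending only on $\delta$, every unit $f\perp\mu$ and every event $S$ of probability $\delta$ satisfy $\mathbb E[\langle f,\mathbf a\rangle\mid S]\le5\rho$.*

*Proof.* Write $c=c(f)$. Let $c'=c/\max(1,\|c\|_2)$ if $\|c\|_\infty\le\delta$, and let $c'=0$ otherwise. By Cauchy–Schwarz and Lemmas 6.3 and 6.4,
$$\mathbb E\|c-c'\|_2\le\mathbb E(\|c\|_2-1)_++\Pr[\|c\|_\infty>\delta]^{1/2}\le3\sqrt\gamma+(8\gamma^{1/4}/\delta)^{1/2}+o(1).$$
Choose $\gamma$, and then $q$, to make this at most $\delta$. Then
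$$\mathbb E\big[|\xi\cdot(c-c')|\,\big|\,S\big]\le\delta^{-1}\sqrt{2\delta}\;\mathbb E\|c-c'\|_2\le\sqrt{2\delta}\le2\rho.$$

For $0<\lambda\le1/\delta$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E\,e^{\lambda\xi\cdot c'}\le e^{2\delta\lambda^2}$. By Jensen's inequality,
$$\mathbb E[\xi\cdot c'\mid S]\le2\delta\lambda+\lambda^{-1}\ln(1/\delta).$$
At $\lambda=\rho/\delta$, the right side equals $3\rho$. ∎

*Proof of Theorem 1.3.* List the outcomes of $\mathbf a$ as $\mathbf a_1,\dots,\mathbf a_n$, with repetitions that make them equally likely. Since $q$ and $\gamma$ are constants, this rational matrix can be written down in time $2^{O_\delta(D+D')}=2^{O_\delta(\nu^{5/6})}$.

Adjoin one new coordinate for each $U$. Let $\mu_0$ be the unit vector equal to $1$ on the new coordinates and $0$ on the old ones. The data points are $A_j=\mu_0+\mathbf a_j$.

Suppose the system has a unique solution, and set
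$$M_1=\mu_0+\mu,\qquad M_2=\mu_0-\mu,\qquad P_j=\mu_0+\langle\mu,\mathbf a_j\rangle\mu.$$
The vertices are orthogonal with $R=\sqrt2$, so $\alpha=1$. Every latent point lies in $\mathcal K$, and exactly $\delta n$ of them equal each vertex. The perturbations are orthogonal to $\mu$ and $\mu_0$, so Lemma 6.5 gives Subset Smoothing with $\varepsilon=5\rho<4\rho R$.

An estimate of $M_1$ with error $R/15<1/10$ reveals the solution. For each $U$, select the label with the largest entry. A wrong selection costs at least $1/2$ in squared error on that $U$, so at most a $1/50$ fraction are wrong. A plurality vote over $U\ni v$ then gives a function $g$ with $g(v)=X^*v$ for all but a $1/25$ fraction of $v$. For every $v$, the majority value of $g(v+v')-g(v')$ is $X^*v$. We try both estimated vertices and verify the resulting assignments.

Finally, a 3SAT formula with linearly many clauses becomes a quadratic system of linear size, using one new variable and two equations per clause. If it is satisfiable, isolation makes the solution unique with probability $\Omega(1/\nu)$. We repeat the construction polynomially many times, stopping the learner at its time bound, and accept only a verified solution. A learner with running time $\exp(o(\log^{6/5}N))$ would thus decide the formula in time $2^{o(\nu)}$. By sparsification, this contradicts randomized ETH. ∎

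The same construction shows that Lemma 5.1 is optimal up to an absolute constant.

**Corollary 6.6 (Certifying Subset Smoothing).** *Assume randomized ETH, and fix $\delta$ as in Theorem 1.3 with $5\rho<1$. No polynomial-time algorithm, given $E$ and $t>0$, distinguishes $\max_{|S|=\delta n}\|E_S\|\ge t$ from $\max_{|S|=\delta n}\|E_S\|\le5\rho t$.*

*Proof.* Take the columns $\mathbf a_j$, with $t=1$ in our inner product. If the system has no solution, then $\mu=0$, and Lemma 6.5 covers every direction. If it has any solution, the indicator of that solution's labels is a unit vector. By (P3), it has inner product $1$ with $\delta n$ of the columns. ∎
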